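# A Short Proof of FDR Control for Multiple Simultaneous Knockoffs: One Swap and an Exact Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-knockoff procedure of Roquero Gimenez and Zou selects features by making each one compete against $\kappa$ synthetic copies. Its main guarantee is finite-sample control of the false discovery rate (FDR). Existing proofs first bound the false discovery proportion by an auxiliary ratio, and then control that ratio with a supermartingale, a counting argument, or a family of leave-one-out thresholds. We show that this detour can be removed. Swapping one feature with a knockoff that beats it moves the "+1" in the error estimate from the numerator to the denominator. As a result, the FDR *equals* the mean of an explicit random variable that is at most the target level by definition. The proof starts from the definition of a multi-knockoff, uses no outside theorem, allows ties, and covers every $\kappa\ge1$.

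## 1 INTRODUCTION

Suppose we measure many features together with a response, and want to know which features matter. A geneticist, for instance, may have hundreds of correlated variants of which only a few affect a disease. Model-X knockoffs (Candès et al., 2018), which build on Barber and Candès (2015), address this problem by giving each feature a synthetic negative control. At target FDR level $q$, however, the method reports either nothing or at least $1/q$ features. Roquero Gimenez and Zou (2019) lower this barrier to $1/(\kappa q)$ by drawing $\kappa$ knockoffs jointly. Their main result, Proposition 3.3 of their paper, is that the FDR is still at most $q$.

Their proof shows that the winners of the null competitions are conditionally i.i.d. uniform, converts the winners into one-bit $p$-values, and invokes the Selective SeqStep+ theorem (Barber and Candès, 2015, Theorem 3). That theorem carries the main difficulty. It is proved by bounding the expectation of

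$$
\frac{\#\{\text{nulls above the threshold won by the original}\}}{1+\#\{\text{nulls above the threshold won by a knockoff}\}} \tag{1}
$$

using a reverse-time supermartingale, optional stopping and a binomial calculation.

Two other ways of handling (1) are known. A counting argument compares its mean with that of a geometric run length; see Lemma 4 of Rajchert and Keich (2022), who build on He et al. (2015). The leave-one-out argument of Barber, Candès and Samworth (2020), extended to Selective SeqStep+ by Li et al. (2021), gives each feature its own threshold and proves that certain of these thresholds coincide. Deng and Fu (2026) present martingale, combinatorial and flip-one proofs side by side. The leave-one-out proof is the simplest one we know and the closest to ours, and we take from it the idea of changing a single winner. Soloff (2026) also charges errors to negative statistics that would be selected if flipped, in order to control the boundary FDR of a different, randomized procedure.

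**Our Contributions.** We prove the multi-knockoff guarantee without the ratio (1). A single deterministic identity describes the effect of a swap on one term of the false discovery proportion, and summing it gives an exact formula for the FDR. The bound $q$ can be read off this formula. The only probabilistic input is that swapping a null feature with one of its knockoffs preserves the law of the data, which we also prove. The guarantee is due to Roquero Gimenez and Zou. The formula and the resulting proof are, to our knowledge, new.

## 2 BACKGROUND ON MULTI-KNOCKOFFS

We use the setting of Roquero Gimenez and Zou (2019). Let $X^0\in\mathbb R^d$ be the feature vector and $Y$ the response. Feature $j$ is *null*, written $j\in\mathcal H_0$, if $X^0_j\perp\!\!\!\perp Y\mid X^0_{-j}$. A selected set $\hat{\mathcal S}\subset\{1,\dots,d\}$ has

$$
\mathrm{FDP}=\frac{|\hat{\mathcal S}\cap\mathcal H_0|}{|\hat{\mathcal S}|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].
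$$

Fix an integer $\kappa\ge1$ and write $Z=(X^0,X^1,\dots,X^\kappa)$, where each $X^k\in\mathbb R^d$. A *swap* applies, for each feature $i$, a fixed permutation to $(X_i^0,\dots,X_i^\kappa)$.

**Definition 2.1 (Multi-knockoffs).** The vectors $X^1,\dots,X^\kappa$ are multi-knockoffs of $X^0$ if they satisfy:

- *Exchangeability:* every swap preserves the law of $Z$.
- *Conditional independence:* $(X^1,\dots,X^\kappa)\perp\!\!\!\perp Y\mid X^0$.

The data $(\mathbf Z,\mathbf Y)$ consist of $N$ i.i.d. rows distributed as $(Z,Y)$, and a swap acts on all rows at once. The *importance scores* $T_i^k$, for $1\le i\le d$ and $0\le k\le\kappa$, are measurable functions of the data. They must be equivariant: a swap of $\mathbf Z$ produces the same swap of the scores.

Each feature has a *winner* and a *gap*,

$$
\kappa_i=\arg\max_{0\le k\le\kappa}T_i^k,\qquad \tau_i=T_i^{(0)}-T_i^{(1)},
$$

where $T_i^{(0)}\ge T_i^{(1)}$ are its two largest scores. For $t\in(0,\infty]$, count the wins of originals and of knockoffs:

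$$
A(t)=\#\{i:\kappa_i=0,\ \tau_i\ge t\},\qquad B(t)=\#\{i:\kappa_i\ge1,\ \tau_i\ge t\}.
$$

A feature whose top score is tied has gap zero and is never counted, so the choice of its winner is immaterial.

Let $\mathcal T=\{\tau_i:\tau_i>0\}$ and set $\min\emptyset=\infty$. Given $q\in(0,1)$, the *multi-knockoff selection procedure* is

$$
\widehat{\mathrm{FDP}}(t)=\frac{1+B(t)}{\kappa\,(A(t)\vee1)},\qquad
\hat\tau=\min\{t\in\mathcal T:\widehat{\mathrm{FDP}}(t)\le q\},\qquad
\hat{\mathcal S}=\{i:\kappa_i=0,\ \tau_i\ge\hat\tau\}. \tag{2}
$$

As usual for knockoffs, the minimum over "$t>0$" is taken over the observed positive gaps, which are the only places where the counts change. Different features may have equal gaps. For $\kappa=1$, (2) is the Knockoff+ rule.

## 3 FDR CONTROL FROM ONE SWAP

**Why Fixed-threshold Symmetry Is Not Enough.** Above a fixed threshold, the knockoffs of a null feature together win $\kappa$ times as often as the original. This does not carry over directly to $\hat\tau$, because changing a winner can move the threshold. But in the only case that matters, when the swapped feature becomes a discovery, we can say exactly where the threshold moves.

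### 3.1 An Exact Formula for the FDR

Let $\mathbf Z^{jk}$ be $\mathbf Z$ with $X_j^0$ and $X_j^k$ exchanged in every row. The following fact is standard (Candès et al., 2018, Lemma 3.2; Roquero Gimenez and Zou, 2019, Lemma 3.1). Appendix A.1 proves it from the definitions.

**Lemma 3.1.** *If $j\in\mathcal H_0$ and $1\le k\le\kappa$, then $(\mathbf Z^{jk},\mathbf Y)\stackrel d=(\mathbf Z,\mathbf Y)$.*

Now move the "+1" in (2) to the denominator, and define a *companion threshold*:

$$
G(t)=\frac{B(t)}{\kappa\,(1+A(t))},\qquad \tau^*=\min\{t\in\mathcal T:G(t)\le q\}. \tag{3}
$$

We always have $G(\tau^*)\le q$, including when $\tau^*=\infty$, since $G(\infty)=0$. Let $B_0(t)\le B(t)$ be the number of nulls counted by $B(t)$.

**Proposition 3.2.** *For every $\kappa\ge1$ and $q\in(0,1)$, the multi-knockoff procedure (2) satisfies*

$$
\mathrm{FDR}=\mathbb E\left[\frac{B_0(\tau^*)}{\kappa\,(1+A(\tau^*))}\right]\le q. \tag{4}
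$$

The proof is in Appendix A.2. Its one step is that turning a knockoff win into an original win replaces $(A,B)$ by $(A+1,B-1)$, and hence replaces $\widehat{\mathrm{FDP}}$ by $G$.

### 3.2 Comparison with the Leave-one-out Proof

Specialized to exact knockoffs, the argument of Barber, Candès and Samworth (2020) runs as follows.

1. Bound the FDP by a multiple of the ratio (1).
2. Rewrite the ratio using one threshold per feature, computed as if that feature had won.
3. Flip each null sign conditionally on the remaining statistics.
4. Prove a pairwise coincidence property of the thresholds (their Lemma 6).
5. Use it to exchange thresholds inside the denominators, so that the sum normalizes itself.

Our proof keeps the flip, and the change of counts that we use is also what lies behind their coincidence property. The difference is that we apply the flip to the FDP itself. The one explicit threshold (3) then serves all features, and its definition supplies the final bound. The auxiliary ratio, the pairwise comparison of thresholds and the self-normalization all disappear, and we obtain an equality along the way.

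The same step also proves the Selective SeqStep+ theorem on which the original proof relies. We state it under a conditional assumption of the kind used by Li et al. (2021), and prove it in Appendix A.3. It is not needed for Proposition 3.2.

**Proposition 3.3.** *Fix $c,q\in(0,1)$. Let $p_1,\dots,p_d$ be $p$-values such that $\mathbb P(p_j\le c\mid p_{-j})\le c$ almost surely for every null $j$. With $\max\emptyset=0$, set*

$$
\hat m=\max\left\{1\le m\le d:\ \frac{1+\#\{i\le m:p_i>c\}}{\#\{i\le m:p_i\le c\}\vee1}\le\frac{1-c}{c}\,q\right\}.
$$

*Then the selection $\{i\le\hat m:p_i\le c\}$ has FDR at most $q$.*

## 4 A WORKED EXAMPLE

We illustrate (4) with $\kappa=2$, $q=1/4$ and three features with gaps $3,2,1$. Feature 1 is non-null and its original always wins. Features 2 and 3 are null, with independent uniform winners. Write $+$ for an original win and $-$ for a knockoff win.

| Winners | Probability | $\hat\tau$ | FDP | $\tau^*$ | $\dfrac{B_0(\tau^*)}{\kappa(1+A(\tau^*))}$ |
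|:-:|:-:|:-:|:-:|:-:|:-:|
| $+++$ | $1/9$ | $1$ | $2/3$ | $1$ | $0$ |
| $++-$ | $2/9$ | $2$ | $1/2$ | $1$ | $1/6$ |
| $+-+$ | $2/9$ | $\infty$ | $0$ | $1$ | $1/6$ |
| $+--$ | $4/9$ | $\infty$ | $0$ | $2$ | $1/4$ |

The FDP and the last column both have mean $5/27$. The FDP exceeds $q$ on two outcomes, while the last column never does. The swaps redistribute the error among outcomes so that none carries more than $q$.

## 5 DISCUSSION

FDR control for multi-knockoffs follows from one swap and linearity of expectation. The proof also explains the offset in (2): the "+1" restores the knockoff win that the swap removes. Finally, (4) shows that the procedure is conservative for exactly two reasons. The value $G(\tau^*)$ can fall short of $q$, and some knockoff wins above $\tau^*$ can belong to non-null features. Whether this description of the slack can be used to gain power is a question for future work.

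# APPENDIX

## A PROOFS

### A.1 Proof of Lemma 3.1

The rows are i.i.d., so it suffices to treat one row. Let $C$ be a measurable set. By conditional independence, and then because $j$ is null,

$$
\mathbb P(Y\in C\mid Z)=\mathbb P(Y\in C\mid X^0)=g(X^0_{-j})
$$

for some measurable $g$. The swap $Z\mapsto Z^{jk}$ preserves the law of $Z$ and does not move $X^0_{-j}$. Hence, for every bounded measurable $f$,

$$
\mathbb E\big[f(Z^{jk})\mathbf 1\{Y\in C\}\big]
=\mathbb E\big[f(Z^{jk})g(X^0_{-j})\big]
=\mathbb E\big[f(Z)g(X^0_{-j})\big]
=\mathbb E\big[f(Z)\mathbf 1\{Y\in C\}\big].\qquad\square
$$

### A.2 Proof of Proposition 3.2

Fix $j\in\mathcal H_0$ and $1\le k\le\kappa$, and mark with a prime the quantities computed from $(\mathbf Z^{jk},\mathbf Y)$. We claim that, for every dataset,

$$
\frac{\mathbf 1\{j\in\hat{\mathcal S}'\}}{|\hat{\mathcal S}'|\vee1}
=\frac{\mathbf 1\{\kappa_j=k,\ \tau_j\ge\tau^*\}}{1+A(\tau^*)}. \tag{5}
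$$

The swap exchanges $T_j^0$ with $T_j^k$ and moves no other score, so all gaps are unchanged. Both sides of (5) vanish unless $\tau_j>0$ and $\kappa_j=k$, so assume this. The swap then turns $j$ from a knockoff win into an original win. For $0<t\le\tau_j$ we get

$$
A'(t)=A(t)+1,\qquad B'(t)=B(t)-1,\qquad\text{and so}\qquad \widehat{\mathrm{FDP}}{}'(t)=G(t).
$$

Thus the minimizations defining $\hat\tau'$ and $\tau^*$ have the same feasible points in $(0,\tau_j]$. If there are none, both thresholds exceed $\tau_j$ and both sides of (5) are zero. Otherwise $\hat\tau'=\tau^*\le\tau_j$, so $j\in\hat{\mathcal S}'$ and $|\hat{\mathcal S}'|=A'(\tau^*)=1+A(\tau^*)$. This proves (5).

Take expectations in (5). By Lemma 3.1, the primes on the left can then be dropped. Summing over $j\in\mathcal H_0$ and averaging over $k=1,\dots,\kappa$ gives

$$
\mathrm{FDR}=\mathbb E\left[\frac{B_0(\tau^*)}{\kappa\,(1+A(\tau^*))}\right]\le\mathbb E[G(\tau^*)]\le q.\qquad\square
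$$

### A.3 Proof of Proposition 3.3

Set $r=(1-c)/c$ and $\tau_i=d+1-i$. Among the indices with $\tau_i\ge t$, let $A(t)$ count those with $p_i\le c$ and $B(t)$ those with $p_i>c$. The selection rule is then (2), with $p_i\le c$ playing the role of an original win and $r$ replacing the factor $\kappa$. Define $G$ and $\tau^*$ by (3) with the same replacement.

Let $\phi_j$ be the value of $\mathbf 1\{j\in\hat{\mathcal S}\}/(|\hat{\mathcal S}|\vee1)$ after $p_j$ is replaced by $0$. It is a nonnegative function of $p_{-j}$. When $p_j>c$, this replacement changes $(A(t),B(t))$ to $(A(t)+1,B(t)-1)$ for $t\le\tau_j$. On that event, the argument for (5) therefore gives $\phi_j=\mathbf 1\{\tau_j\ge\tau^*\}/(1+A(\tau^*))$.

For null $j$, the assumption implies $\mathbb P(p_j\le c\mid p_{-j})\le r^{-1}\,\mathbb P(p_j>c\mid p_{-j})$. Hence

$$
\mathrm{FDR}=\sum_{j\in\mathcal H_0}\mathbb E\big[\mathbf 1\{p_j\le c\}\phi_j\big]
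\le\frac1r\sum_{j\in\mathcal H_0}\mathbb E\big[\mathbf 1\{p_j>c\}\phi_j\big]
\le\mathbb E[G(\tau^*)]\le q.\qquad\square
$$
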